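# The sharp endpoint convergence condition of the simplified modulus-based iteration method with a scalar splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** The norm convergence conditions of the simplified modulus-based matrix splitting iteration method for the nonlinear complementarity problem involve a supremum over all slopes of the diagonal nonlinear term. We show that this supremum is NP-hard to compute and determine how far it can be relaxed. For the splitting $A=tI-G$ and the parameter matrix $\phi I$, the method converges globally and R-linearly if the numerical radii of the two matrices given by the extreme slopes are less than $\cos(\pi/8)\min\{t,\phi\}$. A two-dimensional orbit of period four at the quasi-optimal parameter $\phi=t$ shows that $\cos(\pi/8)$ cannot be increased, even if spectral norms replace the numerical radii. Arguments that treat the mean-value slopes as an arbitrary admissible sequence stop at the smaller constant $1/\sqrt2$. A sufficient endpoint condition is also given for symmetric positive definite splittings.

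**Keywords:** nonlinear complementarity; matrix splitting; numerical radius; periodic orbit; sharp convergence condition

**Mathematics Subject Classification:** 65F10, 90C33, 15A60

## 1. Introduction

Given $A\in R^{n\times n}$ and a diagonal map $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_n(z_n))^{\mathrm T}$, the nonlinear complementarity problem (NCP) asks for $z\in R^n$ such that

$$z\ge0,\qquad w=Az+\varphi(z)\ge0,\qquad z^{\mathrm T}w=0. \tag{1.1}$$

Throughout, $\varphi_i$ is Lipschitz on $R$ with constant $\bar\psi_i$, and $\bar\Psi=\operatorname{diag}(\bar\psi_1,\dots,\bar\psi_n)$. The functions $\varphi_i$ need not be monotone.

Modulus-based matrix splitting methods were introduced by Bai [2] for the linear problem and were carried over to (1.1) in [3, 4]; see [5] for a recent survey of the linear case. Wu and Li [6] found a variant without an auxiliary vector. Fang [1] extended it to (1.1) under the name simplified modulus-based matrix splitting (SMMS) iteration method.

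Let $A=F-G$, where $F$ is symmetric positive definite with extreme eigenvalues $\lambda_1\le\lambda_n$. By [1, Theorem 3.3], the method with parameter matrix $\phi I$ converges if

$$\tau:=\sup_{|\Psi|\le\bar\Psi}\|G-\Psi\|_2<\lambda_1,\qquad \phi>\frac{\lambda_n-\lambda_1}{2}+\tau, \tag{1.2}$$

where $\Psi$ runs over real diagonal matrices. For $F=tI$ this reads $\tau<\min\{t,\phi\}$, and $\phi=t$ is the quasi-optimal parameter [1, Corollary 3.1].

Fang observes that the supremum in his entrywise condition can be found from the two extreme slope matrices alone. We ask how far (1.2) can be relaxed in the same way. Let $r(X)=\max\{|y^{\mathrm H}Xy|:y\in C^n,\ \|y\|_2=1\}$ be the numerical radius, and put

$$\tau_e=\max_\pm\|G\pm\bar\Psi\|_2,\qquad \tau_r=\max_\pm r(G\pm\bar\Psi).$$

Then $\tau_r\le\tau_e\le\tau$. The first two quantities involve only two matrices, while $\tau$ is NP-hard to compute (Theorem 3.1). Our main result is that, for $F=tI$, the method converges whenever

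$$\tau_r<\cos(\pi/8)\,\min\{t,\phi\},$$

and that no larger constant is valid at $\phi=t$, either for $\tau_r$ or for $\tau_e$ (Theorems 3.3 and 3.4). Table 1 puts this constant in context. For a general symmetric positive definite $F$, we prove that $\tau_r<\lambda_1$ suffices once $\phi$ exceeds an explicit bound (Theorem 3.2). That bound is not claimed to be sharp.

**Table 1.** Constants $c$ for which $\tau_r<ct$ guarantees convergence when $F=\Phi=tI$.

| Setting | $c$ | Status |
|---|---|---|
| Deduced from [1, Corollary 3.1] | $1/2$ | previous bound |
| Slopes chosen freely at every step | $1/\sqrt2=0.707\ldots$ | sharp |
| Any fixed Lipschitz diagonal $\varphi$ | $\cos(\pi/8)=0.923\ldots$ | sharp |
| Affine $\varphi$ | $1$ | sharp |

The numerical radius is an established tool for linear iterations [7, 8]. Our other tools come from absolute stability theory. We use the multipliers of O'Shea, Zames and Falb [9–11] and the homotopy argument of Megretski and Rantzer [12]; such methods were applied to optimization algorithms in [13]. Periodic orbits of systems whose linearizations are all stable were found by Heath, Carrasco and de la Sen [14]. The closest earlier work is that of Seiler and Carrasco [15], and our orbit is a two-dimensional version of their construction for period four.

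Those works treat a given linear part, for which the multiplier test need not be exact [16]. The new point here is that one orbit is extremal for the condition above over all dimensions, matrices and admissible nonlinearities, with the complementarity constraint included. The proof uses an explicit pair of multipliers, one for the constraint and one for $\varphi$.

Section 2 contains the method and the tools, Section 3 the main results, and Section 4 two examples.

## 2. The SMMS iteration method

For $A=F-G$ and a positive diagonal matrix $\Phi$, the SMMS iteration method of [1] is

$$(\Phi+F)z^{(k+1)}=Gz^{(k)}+|(A-\Phi)z^{(k)}+\varphi(z^{(k)})|-\varphi(z^{(k)}). \tag{2.1}$$

Unless stated otherwise, $\Phi=\phi I$ with $\phi>0$, and $F$ is symmetric positive definite. The iteration depends on $G$ and $\varphi$ only through $Gz-\varphi(z)$. So slopes in a general interval $[\bar\Psi_1,\bar\Psi_2]$ are covered by moving the midpoint into $G$. The two endpoint matrices are then $G-\bar\Psi_1$ and $G-\bar\Psi_2$.

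**Lemma 2.1.** *We have $\tau_r=\sup_{|\Psi|\le\bar\Psi}r(G-\Psi)$ and $\tau_r\le\tau_e\le\tau\le2\tau_r$. If $\tau_r<\lambda_1$, then (1.1) has a unique solution.*

*Proof.* For a unit vector $y\in C^n$, the definition of $\tau_r$ gives

$$\big(|\operatorname{Re}y^{\mathrm H}Gy|+y^{\mathrm H}\bar\Psi y\big)^2+\big(\operatorname{Im}y^{\mathrm H}Gy\big)^2\le\tau_r^2. \tag{2.2}$$

Since $y^{\mathrm H}\Psi y$ is real and has modulus at most $y^{\mathrm H}\bar\Psi y$, the first claim follows. The second follows from $r(X)\le\|X\|_2\le2r(X)$.

If $\tau_r<\lambda_1$, then $Az+\varphi(z)$ is continuous and strongly monotone with modulus $\lambda_1-\tau_r$. A complementarity problem with such a map has exactly one solution [17, Theorem 2.3.3]. □

Let $z^{(*)}$ solve (1.1). Put $e_k=z^{(k)}-z^{(*)}$ and

$$\xi^{(*)}=\phi z^{(*)}-Az^{(*)}-\varphi(z^{(*)}),\qquad p(\xi)=(\xi^{(*)}+\xi)_+-(\xi^{(*)})_+ .$$

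Using $|\xi|=2\xi_+-\xi$ in (2.1), we get

$$(\phi I+F)e_{k+1}=2p\big((\phi I-F)e_k+g_k(e_k)\big)-(\phi I-F)e_k, \tag{2.3}$$

where

$$g_k(e)=Ge-\varphi(z^{(*)}+e)+\varphi(z^{(*)}). \tag{2.4}$$

We also consider (2.3) with

$$g_k(e)=(G-\Psi^{(k)})e,\qquad |\Psi^{(k)}|\le\bar\Psi, \tag{2.5}$$

for an arbitrary sequence of diagonal matrices $\Psi^{(k)}$. We call this a *free-slope recursion*. Every SMMS error sequence satisfies such a recursion, and the proof of (1.2) uses no other information about $\varphi$.

All sequences are extended by zero to $k<0$. We write $\zeta=\exp(\mathrm i\theta)$ and $\hat e=\sum_ke_k\zeta^{-k}$, and $\hat g$ denotes the transform of $(g_k(e_k))$. The symbol $\int$ denotes the mean over $\theta\in[-\pi,\pi]$, so $\|e\|_{\ell^2}^2=\int\|\hat e\|_2^2$. A *multiplier* is a function

$$W=c_0-\sum_{j\ne0}c_j\zeta^j,\qquad c_j\ge0,\qquad \sum_{j\ne0}c_j\le c_0 .$$

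Multipliers form a convex cone. The next lemma is classical [9, 10].

**Lemma 2.2.** *Let $f,h:R\to R$ be nondecreasing with $f(0)=h(0)=0$, and let $(y_k)$ be a finitely supported real sequence. Put $f_k=f(y_k)$ and $h_k=h(y_k)$. Then $\operatorname{Re}\int\overline{W\hat f}\,\hat h\ge0$ for every multiplier $W$.*

*Proof.* The integral equals $c_0\sum_kf_kh_k-\sum_{j\ne0}c_j\sum_kf_{k+j}h_k$. The two sequences are similarly ordered. After padding with zeros, a shift is a cyclic permutation. The rearrangement inequality therefore gives $\sum_kf_{k+j}h_k\le\sum_kf_kh_k$, and the last sum is nonnegative. □

Set $H_\pm=\frac12\big(\zeta(\phi I+F)\pm(\phi I-F)\big)$. The following lemma adapts the argument of [12] to (2.3).

**Lemma 2.3.** *Let $g_k$ be given by (2.4) or (2.5). Suppose there are a multiplier $W$ and $\delta>0$ such that*

$$\operatorname{Re}\int(WH_+\hat e)^{\mathrm H}(H_-\hat e-\alpha\hat g)\ge\delta\|e\|_{\ell^2}^2 \tag{2.6}$$

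*for all $\alpha\in[0,1]$ and all finitely supported sequences $e$ in $R^n$. Then every solution of (2.3) tends to zero R-linearly.*

*Proof.* Write (2.3), with $\alpha g_k$ in place of $g_k$, as $e_{k+1}=T_{\alpha,k}(e_k)$. For some constant $L$,

$$\|T_{\alpha,k}(y)\|_2\le L\|y\|_2,\qquad \|T_{\alpha,k}(y)-T_{\alpha',k}(y)\|_2\le L|\alpha-\alpha'|\,\|y\|_2 .$$

Define the $\alpha$-defect $d$ of a sequence $e$ by $d_0=e_0$ and $d_{k+1}=e_{k+1}-T_{\alpha,k}(e_k)$.

First let $e$ be finitely supported. Put $\xi_k=(\phi I-F)e_k+\alpha g_k(e_k)$ and $\tilde d=\frac12\zeta(\phi I+F)\hat d$. The transforms of $p(\xi_k)$ and $p(\xi_k)-\xi_k$ are $H_+\hat e-\tilde d$ and $H_-\hat e-\alpha\hat g-\tilde d$. Both $p(\xi)$ and $\xi-p(\xi)$ act componentwise, are nondecreasing and vanish at zero. By Lemma 2.2,

$$\operatorname{Re}\int\big(W(H_+\hat e-\tilde d)\big)^{\mathrm H}(H_-\hat e-\alpha\hat g-\tilde d)\le0 .$$

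Together with (2.6), this gives $\delta\|e\|_{\ell^2}^2\le C_1(\|e\|_{\ell^2}\|d\|_{\ell^2}+\|d\|_{\ell^2}^2)$. Hence

$$\|e\|_{\ell^2}\le C\|d\|_{\ell^2}, \tag{2.7}$$

with $C>1$ independent of $\alpha$. Truncating a sequence after index $m$ truncates its defect and adds one term $-T_{\alpha,m}(e_m)$. So (2.7) extends to all $e\in\ell^2$.

Call $\alpha$ *good* if every sequence whose $\alpha$-defect is in $\ell^2$ is itself in $\ell^2$. The value $0$ is good. Indeed, $|2p(\xi)-\xi|\le|\xi|$, so for some $\kappa<1$,

$$\|(\phi I+F)T_{0,k}(y)\|_2\le\|(\phi I-F)y\|_2\le\kappa\|(\phi I+F)y\|_2 .$$

Let $\alpha$ be good. Setting the defect to zero after index $m$ does not change $e_0,\dots,e_m$. Hence (2.7) holds for every sequence when both norms are restricted to $k\le m$. Denote the restricted norm by $\|\cdot\|_{[m]}$. If $d'$ is the $\alpha'$-defect of $e$, then

$$\|e\|_{[m]}\le C\|d'\|_{[m]}+CL|\alpha-\alpha'|\,\|e\|_{[m]} .$$

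So every $\alpha'\in[0,1]$ with $CL|\alpha-\alpha'|\le1/2$ is good. After finitely many steps, $1$ is good.

Finally, take a solution of (2.3) and replace its first $j$ terms by zero. The defect consists of the single term $e_j$. Thus $S_j=\sum_{k\ge j}\|e_k\|_2^2$ is finite and $S_j\le C^2(S_j-S_{j+1})$. This gives $S_{j+1}\le(1-C^{-2})S_j$. □

For complex numbers $V=V_0+\mathrm iV_1$ and $N=N_0+\mathrm iN_1$ with $N_0>0$, define

$$m(V,N)=\frac{N_0^2+V_0^2+(V_1-N_1)^2}{2N_0},\qquad \Gamma(V,N)=\sqrt{m(V,N)^2+V_1^2}.$$

Both functions are positively homogeneous of degree one in $(V,N)$. Moreover,

$$m(V,N)\ge|V_0|,\qquad \Gamma(V,N)\ge|V|,\qquad \Gamma(N,N)=|N|. \tag{2.8}$$

**Lemma 2.4.** *Let $V$ be a continuous scalar function of $\theta$, and let $N$ be a multiplier with $\operatorname{Re}N>0$ for $\zeta\ne1$. For $g_k$ given by (2.4) and every finitely supported $e$,*

$$\operatorname{Re}\int(V\hat e)^{\mathrm H}\hat g\le\tau_r\int\Gamma(V,N)\|\hat e\|_2^2 .$$

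*If $N$ is a positive constant, this also holds for (2.5).*

*Proof.* Write $g_k(e_k)=Ge_k-\bar\Psi u_k$, taking the $i$th component of $u_k$ to be zero if $\bar\psi_i=0$. In case (2.4), each component of $u_k$ is a fixed 1-Lipschitz function of the same component of $e_k$, and it vanishes at zero. Lemma 2.2 gives

$$\tfrac12\operatorname{Re}\int\big(N(\hat e-\hat u)\big)^{\mathrm H}\bar\Psi(\hat e+\hat u)\ge0. \tag{2.9}$$

For constant $N$, this needs only $|u_k|\le|e_k|$, which also holds for (2.5).

Adding the integrand of (2.9) to $\operatorname{Re}(V\hat e)^{\mathrm H}\hat g$ gives

$$\operatorname{Re}(\bar V\hat e^{\mathrm H}G\hat e)-\operatorname{Re}\big((V-\mathrm iN_1)\hat e\big)^{\mathrm H}\bar\Psi\hat u+\tfrac12N_0\big(\hat e^{\mathrm H}\bar\Psi\hat e-\hat u^{\mathrm H}\bar\Psi\hat u\big).$$

Completing the square in $\hat u$ bounds this by $\operatorname{Re}(\bar V\hat e^{\mathrm H}G\hat e)+m\,\hat e^{\mathrm H}\bar\Psi\hat e$, where $m=m(V,N)$. Since $m\ge|V_0|$, that is at most

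$$m\big(|\operatorname{Re}\hat e^{\mathrm H}G\hat e|+\hat e^{\mathrm H}\bar\Psi\hat e\big)+|V_1|\,|\operatorname{Im}\hat e^{\mathrm H}G\hat e| .$$

Now apply (2.2) and the Cauchy–Schwarz inequality, and integrate. □

## 3. Convergence analysis

We begin with the cost of checking (1.2). We then treat general splittings, and finally find the sharp constant for $F=tI$. In this section,

$$x=\cos\theta,\quad s=\sin\theta,\quad \gamma=\cos\frac\pi8,\quad \epsilon=\tan\frac\pi8=\sqrt2-1,\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Note that $\gamma^{-2}=1+\epsilon^2$ and $\epsilon^2=1-2\epsilon$.

The first result is a variant, for diagonal uncertainty, of the hardness results of Nemirovskii [18] for interval matrices.

**Theorem 3.1.** *For a rational matrix $G$ and $\bar\Psi=I$, it is NP-hard to decide whether $\tau\ge2$.*

*Proof.* The NP-complete partition problem asks whether a given vector $a$ of positive integers is orthogonal to some vector in $\{-1,1\}^n$. Let $Z$ be the cyclic shift matrix and put $G=Z(I-aa^{\mathrm T}/a^{\mathrm T}a)$.

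Since $\|G\|_2\le1$, we have $\tau\ge2$ exactly when there are a real unit vector $y$ and a diagonal $\Psi$ with $|\Psi|\le I$ such that $Gy=-\Psi y$ is a unit vector. This is equivalent to $a^{\mathrm T}y=0$ and $|Zy|\le|y|$. The last inequality says that all entries of $y$ have the same modulus. □

**Theorem 3.2.** *Let $A=F-G$ with $F$ symmetric positive definite, and let $\Phi=\phi I$ with $\phi>0$. If*

$$\tau_r\sqrt{\phi^2+\lambda_1^2}+\frac{(\lambda_n-\lambda_1)\tau_r^2}{\phi}<\phi\lambda_1, \tag{3.1}$$

*then (2.1) converges R-linearly to the unique solution of (1.1) from every $z^{(0)}\in R^n$. Every solution of every free-slope recursion also tends to zero. In particular, these conclusions hold if*

$$\tau_r<\lambda_1,\qquad \phi^2>\frac{\tau_r\big(\lambda_1^2/2+(\lambda_n-\lambda_1)\tau_r\big)}{\lambda_1-\tau_r}.$$

*Proof.* Condition (3.1) implies $\tau_r<\lambda_1$, so Lemma 2.1 applies. We verify (2.6) with $W=1$.

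Put $F'=F-\lambda_1I$, $a=(\phi+\lambda_1)/2$ and $b=(\phi-\lambda_1)/2$. Then

$$H_+=(a\zeta+b)I+\tfrac12(\zeta-1)F',\qquad \operatorname{Re}(H_+\hat e)^{\mathrm H}H_-\hat e=\phi\lambda_1\|\hat e\|_2^2+\phi\,\hat e^{\mathrm H}F'\hat e .$$

For the constant $N=\sqrt{a^2+3b^2}$, the Cauchy–Schwarz inequality gives

$$m(a\zeta+b,N)^2=\frac{(a^2+2b^2+abx)^2}{a^2+3b^2}\le a^2+2b^2+a^2x^2 .$$

Hence $\Gamma(a\zeta+b,N)^2\le2a^2+2b^2=\phi^2+\lambda_1^2$. The contribution of the second part of $H_+$ to the term containing $\hat g$ is at most

$$\|F'\hat e\|_2\|\hat g\|_2\le\phi\,\hat e^{\mathrm H}F'\hat e+\frac{\lambda_n-\lambda_1}{4\phi}\|\hat g\|_2^2 .$$

By Lemma 2.1, $\int\|\hat g\|_2^2\le4\tau_r^2\|e\|_{\ell^2}^2$. Lemma 2.4 now gives (2.6), with $\delta$ the difference between the two sides of (3.1), and Lemma 2.3 applies. The last assertion follows from $\sqrt{\phi^2+\lambda_1^2}\le\phi+\lambda_1^2/(2\phi)$. □

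**Corollary 3.1.** *Let $F=\Phi=tI$ with $t>0$.*

*(i) If $\tau_r<t/\sqrt2$, all solutions of all free-slope recursions tend to zero. This can fail when $\tau_r=\tau_e=t/\sqrt2$.*

*(ii) If $\varphi$ is affine and $\tau_r<t$, then (2.1) converges from every initial vector. This can fail when $\tau_r=\tau_e=t$.*

*Proof.* Convergence in (i) follows from Theorem 3.2. In (ii), $\hat g=(G-\Psi)\hat e$ for a fixed $\Psi$, and $H_\pm=t\zeta I$. So (2.6) holds with $W=1$ and $\delta=t(t-\tau_r)$.

For the failures, take $t=1$, $z^{(*)}=\xi^{(*)}=(2,2)^{\mathrm T}$ and $e_0=(1,1)^{\mathrm T}$. In (i), let

$$G=J/\sqrt2,\qquad \bar\Psi=I/\sqrt2,\qquad \Psi^{(k)}=(-1)^k\operatorname{diag}(1,-1)/\sqrt2 .$$

In (ii), let $G=J$, $\bar\Psi=O$ and $\varphi\equiv-Az^{(*)}$. In both cases (2.3) gives $e_k=J^ke_0$. □

Thus an argument that uses only $|\Psi^{(k)}|\le\bar\Psi$ cannot pass $1/\sqrt2$, whatever norm it works in. To go further, we use the fact that the same $\varphi$ acts at every step. This fact enters through the following two multipliers.

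**Lemma 3.1.** *Define*

$$U=1+x+\tfrac34x^2+\tfrac14x^2\zeta,\qquad \mathcal W=(1-x)U,\qquad \mathcal N=\frac{1-x^3+\mathrm is^3}{\sqrt2}.$$

*Then $\mathcal W$ and $\mathcal N$ are multipliers. For $\zeta\ne1$, their real parts are positive and*

$$s\operatorname{Im}\mathcal W\ge0,\qquad \operatorname{Re}(\zeta\mathcal W)\ge-\operatorname{Re}\mathcal W,\qquad \Gamma(\zeta\mathcal W,\mathcal N)\le\gamma^{-1}\operatorname{Re}\mathcal W. \tag{3.2}$$

*Proof.* Expansion in powers of $\zeta$ gives

$$\begin{aligned}32\,\mathcal W&=25-3\zeta^{-3}-3\zeta^{-2}-7\zeta^{-1}-5\zeta-5\zeta^2-\zeta^3-\zeta^4,\\ 4\sqrt2\,\mathcal N&=4-3\zeta^{-1}-\zeta^3 .\end{aligned} \tag{3.3}$$

So both are multipliers, and their real parts are positive for $\zeta\neq1$.

Put $V=\zeta U$, $P=1+x+x^2$ and $N=\mathcal N/(1-x)=(P+\mathrm is(1+x))/\sqrt2$. The real and imaginary parts of $U$ and $V$ are

$$\begin{aligned}U_0&=1+x+\tfrac14x^2(3+x),&U_1&=\tfrac14sx^2,\\ V_0&=\tfrac14x(4+3x+3x^2+2x^3),&V_1&=s\big(1+x+\tfrac34x^2+\tfrac12x^3\big).\end{aligned}$$

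Hence $sU_1\ge0$ and $U_0+V_0=(1+x)^2(1+x^2/2)\ge0$. This proves the first two inequalities in (3.2). By homogeneity, it remains to show that $\Gamma(V,N)^2\le(1+\epsilon^2)U_0^2$.

*Step 1: an upper bound for $m=m(V,N)$.* Direct multiplication gives

$$\begin{aligned}|N|^2+|V|^2&=2(1+x)P+\tfrac38x^4(3+x),\\ \sqrt2\,V_1N_1&=(1+x)P-\tfrac14x^2(5+7x+5x^2+5x^3+2x^4).\end{aligned}$$

We have $m=(|N|^2+|V|^2-2V_1N_1)/(\sqrt2P)$. Since $3\sqrt2/16<4/15$, it follows that

$$m\le\epsilon(1+x)+\frac{x^2Q}{60P},\qquad Q=75+105x+123x^2+91x^3+30x^4 .$$

Define

$$\mu=\begin{cases}(43+27x)/30,&-1\le x<0,\\ (10+5x+4x^2)/8,&0\le x\le1 .\end{cases}$$

Then

$$60P\mu-Q=\begin{cases}(1+x)\big[(x+0.6)^2(29-30x)+0.56\big],&-1\le x<0,\\ \tfrac12x(15+39x-47x^2),&0\le x\le1 .\end{cases}$$

Both expressions are nonnegative on their intervals. Therefore $0<m\le\epsilon(1+x)+x^2\mu$.

*Step 2: the bound for $\Gamma$.* From Step 1 and $V_1^2=U_0^2+U_1^2-V_0^2$,

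$$(1+\epsilon^2)U_0^2-\Gamma(V,N)^2\ge\epsilon^2U_0^2+V_0^2-U_1^2-\big(\epsilon(1+x)+x^2\mu\big)^2=\frac{x^2}{16}E,$$

where

$$\begin{aligned}E&=E_0+\epsilon^2E_2-32\epsilon(1+x)\mu-16x^2\mu^2,\\ E_0&=16+24x+32x^2+34x^3+22x^4+12x^5+4x^6,\\ E_2&=24+32x+17x^2+6x^3+x^4 .\end{aligned}$$

We show that $E>0$, using $\epsilon=0.414213\ldots$ and $\epsilon^2=0.171572\ldots$.

For $0\le x\le1$, expand $E$ in powers of $x$ and round each coefficient down. This gives

$$E\ge3.5+4.6x-5x^2+3.4x^3-4.1x^4+2x^5\ge3.5-0.4-0.7>0 .$$

For $-1\le x<0$, put $y=1+x\in[0,1)$. Then $\mu=\frac8{15}+\frac9{10}y$ and

$$\begin{aligned}E_0&=4+10y+2y^2-14y^3+22y^4-12y^5+4y^6,\\ E_2&=4+12y+5y^2+2y^3+y^4,\\ 16x^2\mu^2&=(32+22y-54y^2)^2/225 .\end{aligned}$$

Rounding the coefficients in $y$ down gives

$$\begin{aligned}E&\ge0.13-1.27y+4.13y^2-3.1y^3+9.2y^4-12y^5+4y^6\\ &=0.0084+0.03y+(y-0.2)^2(3.04-2.1y)+y^2(y-0.5)^2\\ &\qquad+0.2y^4+4y^4(1-y)(2-y)>0 .\end{aligned}$$

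This completes the proof. □

**Theorem 3.3.** *Let $A=tI-G$, $F=tI$ and $\Phi=\phi I$ with $t,\phi>0$. If*

$$\max_\pm r(G\pm\bar\Psi)<\cos(\pi/8)\,\min\{t,\phi\}, \tag{3.4}$$

*then (1.1) has a unique solution, and the SMMS iteration (2.1) converges to it R-linearly from every $z^{(0)}\in R^n$.*

*Proof.* Existence and uniqueness follow from Lemma 2.1. After dividing (2.1) by $(\phi+t)/2$, we may assume that $\phi=1+b$ and $t=1-b$ with $|b|<1$. Then $H_\pm=\zeta\pm b$ are scalars, and (3.4) reads $\tau_r/\gamma<1-|b|$.

We will construct a multiplier $W$ and a continuous function $\Lambda\ge0$, positive for $\zeta\ne1$, such that for every finitely supported $e$,

$$\operatorname{Re}\int(WH_+\hat e)^{\mathrm H}\hat g\le\frac{\tau_r}{\gamma}\int\Lambda\|\hat e\|_2^2, \tag{3.5}$$

and

$$\operatorname{Re}\big(\overline{WH_+}\,H_-\big)\ge(1-|b|)\Lambda. \tag{3.6}$$

*Case 1: $b\ge0$.* Take $W=\mathcal W$ and $\Lambda=(1+b)\operatorname{Re}\mathcal W$. By (2.8) and (3.2),

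$$\Gamma(\mathcal W,\mathcal W)=|\zeta\mathcal W|\le\Gamma(\zeta\mathcal W,\mathcal N)\le\gamma^{-1}\operatorname{Re}\mathcal W .$$

Since $WH_+=\zeta\mathcal W+b\mathcal W$, applying Lemma 2.4 to the pairs $(\zeta\mathcal W,\mathcal N)$ and $(\mathcal W,\mathcal W)$ gives (3.5). Also

$$\operatorname{Re}\big(\overline{WH_+}\,H_-\big)=(1-b^2)\operatorname{Re}\mathcal W+2bs\operatorname{Im}\mathcal W\ge(1-b)\Lambda .$$

*Case 2: $b=-\beta$ with $0<\beta\le1/4$.* Take $W=\mathcal W/(1-\beta\zeta^{-1})$ and $\Lambda=\operatorname{Re}\mathcal W$.

Let $w_j$ and $\omega_j$ be the coefficients of $\zeta^j$ in $\mathcal W$ and $W$. Then $\omega_j=w_j+\beta\omega_{j+1}$, and $\omega_j=0$ for $j>4$. From (3.3) we find, in turn,

$$\omega_j\le0\ \ (j\ge1),\qquad \omega_0\le\frac{25}{32},\qquad \omega_{-1}\le\frac{25\beta-7}{32}<0,\qquad \omega_j\le0\ \ (j<-1).$$

The $\omega_j$ are absolutely summable and have sum zero, so $W$ is a multiplier. Since $WH_+=\zeta\mathcal W$, Lemmas 2.4 and 3.1 give (3.5). By (3.2),

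$$\operatorname{Re}\big(\overline{WH_+}\,H_-\big)=\operatorname{Re}\mathcal W+\beta\operatorname{Re}(\zeta\mathcal W)\ge(1-\beta)\Lambda .$$

*Case 3: $b=-\beta$ with $1/4<\beta<1$.* Put $y=1+x$ and take

$$W=\frac{1-x}{1-\beta\zeta^{-1}},\qquad \Lambda=(1-x)\Big(1+\frac y3\Big).$$

The nonzero coefficients of $W$ are $\omega_1=-1/2$, $\omega_0=1-\beta/2$, and $\omega_{-j}=-\beta^{j-1}(1-\beta)^2/2$ for $j\ge1$. They sum to zero, so $W$ is a multiplier. So is

$$N=(1-x)(2+\zeta)=\tfrac32-\zeta^{-1}-\tfrac12\zeta^2 .$$

We have $WH_+=(1-x)\zeta$ and $m(\zeta,2+\zeta)=x+2/(2+x)$. Hence

$$\Gamma(\zeta,2+\zeta)^2=1+\frac{4y^2}{(1+y)^2}\le1+y\le\frac98\Big(1+\frac y3\Big)^2 .$$

As $9/8<\gamma^{-2}$, Lemma 2.4 gives (3.5). As $\beta\ge(1-\beta)/3$,

$$\operatorname{Re}\big(\overline{WH_+}\,H_-\big)=(1-x)(1-\beta+\beta y)\ge(1-\beta)\Lambda .$$

This proves (3.5) and (3.6) in every case. Since $\Lambda$ vanishes at $\zeta=1$, we pass to the multiplier $W+\eta$ with a small constant $\eta>0$. For the added part, apply Lemma 2.4 with $V=\zeta+b$ and $N=1+b$. For all $\alpha\in[0,1]$, the left side of (2.6) is then at least

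$$\int\Big[\Big(1-|b|-\frac{\tau_r}\gamma\Big)\Lambda+\eta\big(1-b^2-\tau_r\Gamma(\zeta+b,1+b)\big)\Big]\|\hat e\|_2^2 .$$

The coefficient of $\eta$ is continuous, and at $\zeta=1$ it equals $(1+b)(1-b-\tau_r)>0$. The other term is nonnegative, and positive for $\zeta\ne1$. So for small $\eta$ the bracket has a positive minimum on the unit circle, and Lemma 2.3 applies. □

We now prove the matching lower bound.

**Theorem 3.4.** *Let $n=2$ and $F=\Phi=tI$ with $t>0$.*

*(i) There is a uniquely solvable NCP with piecewise linear $\varphi$ and $\tau_r=\tau_e=t\cos(\pi/8)$ for which (2.1) has an orbit of period four.*

*(ii) For every $c>\cos(\pi/8)$, there is a uniquely solvable NCP with $\varphi\in C^\infty$ and $\tau_r=\tau_e<ct$ for which (2.1) has an attracting orbit of period four. In particular, (2.1) fails to converge for a nonempty open set of initial vectors.*

*Proof.* By scaling, take $t=1$. Then (2.1) is $z^{(k+1)}=(Gz^{(k)}-\varphi(z^{(k)}))_+$.

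(i) The function $f(y)=y-|y+\epsilon|+|y-\epsilon|$ is odd and 1-Lipschitz, with $f(\epsilon)=-\epsilon$ and $f(1)=\epsilon^2$. Put

$$G=\gamma^2J,\qquad A=I-G,\qquad z^{(*)}=(2,2)^{\mathrm T},\qquad \varphi(z)=\epsilon\gamma^2f(z-z^{(*)})-Az^{(*)},$$

where $f$ acts componentwise. Then $\bar\Psi=\epsilon\gamma^2I$. The matrices $G\pm\bar\Psi$ are multiples of rotations, so

$$\tau_r=\tau_e=\gamma^2\sqrt{1+\epsilon^2}=\gamma<1 .$$

Since $Az^{(*)}+\varphi(z^{(*)})=0$, Lemma 2.1 shows that $z^{(*)}$ is the unique solution.

For $v=(1,\epsilon)^{\mathrm T}$ we have $f(v)=-\epsilon Jv$. Since $f$ is odd, it commutes with $J$. Therefore

$$GJ^kv-\epsilon\gamma^2f(J^kv)=\gamma^2(1+\epsilon^2)J^{k+1}v=J^{k+1}v .$$

All the vectors $z^{(*)}+J^kv$ are positive, so they form an orbit of (2.1) of period four.

(ii) Choose $\delta>0$ with $(1+\delta)\gamma<\min\{c,1\}$. The chords of $f$ over $[0,\epsilon]$ and $[\epsilon,1]$ have slopes $-1$ and $1$. Hence there is an odd $C^\infty$ function $\tilde f$ with $|\tilde f'|\le1+\delta$ that equals $-\epsilon$ near $\epsilon$ and $\epsilon^2$ near $1$.

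Replace $f$ by $\tilde f$ and $\bar\Psi$ by $(1+\delta)\bar\Psi$. Then $\tau_r=\tau_e\le(1+\delta)\gamma$, and the unique solution and the orbit are unchanged. Near $J^kv$, the error map is

$$e\mapsto J^{k+1}v+\gamma^2J(e-J^kv).$$

It reduces the distance to the orbit by the factor $\gamma^2<1$. □

We add three remarks.

First, when $F=\Phi=tI$, both norm expressions in [1, Theorem 3.2] equal $\|G-\Psi\|_2/t$. Theorem 3.4 therefore also limits Theorems 3.2 and 3.3 of [1]. If their suprema are replaced by a constant times the endpoint maximum, that constant must be at least $\sec(\pi/8)$.

Second, condition (3.4) is weaker than the condition $\tau<\min\{t,\phi\}$ of [1] whenever $\tau>\sec(\pi/8)\,\tau_r$, and the ratio $\tau/\tau_r$ can be as large as $2$. For symmetric $G$ we have $\tau=\tau_r$, and the condition of [1] is the better one.

Third, suppose $F$ is a positive diagonal matrix and $\Phi=\phi F$, as can be arranged in the simplified modulus-based Jacobi method. The substitution $z\mapsto F^{1/2}z$ reduces this case to $t=1$. Theorem 3.3 then applies with the endpoint matrices $F^{-1/2}(G\pm\bar\Psi)F^{-1/2}$.

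## 4. Numerical examples

Both examples are computed by hand in closed form.

**Example 4.1.** This example shows that the endpoint test with constant $1$ already fails for the nonlinear term used in [1, Example 4.1]. Let

$$\varphi_i(z_i)=z_i-2\sin z_i+q_i,\qquad i=1,2,$$

whose slopes fill $[-1,3]$. Take

$$F=\Phi=8I,\qquad h=\frac3{29\pi},\qquad G=(1+h)I+(8-17h)J,\qquad A=F-G .$$

Choose $q$ so that $Az^{(*)}+\varphi(z^{(*)})=0$ at $z^{(*)}=(2\pi,2\pi)^{\mathrm T}$. The endpoint value is

$$\max\{\|G+I\|_2,\|G-3I\|_2\}=\sqrt{(2+h)^2+(8-17h)^2}<7.72<8 .$$

So the solution is unique. By Corollary 3.1(ii), the method also converges for every affine diagonal term with slopes in $[-1,3]$.

For the sine term, as long as the iterates are positive,

$$8e_{k+1}=he_k+(8-17h)Je_k+2\sin e_k .$$

The vector $v=\frac\pi6(7,3)^{\mathrm T}$ satisfies $2\sin v=(-1,2)^{\mathrm T}=17hJv-hv$. Hence $z^{(k)}=z^{(*)}+J^kv$ is an orbit, listed in Table 2.

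**Table 2.** The SMMS iterates in Example 4.1.

| $k$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $6z^{(k)}/\pi$ | $(19,15)$ | $(9,19)$ | $(5,9)$ | $(15,5)$ | $(19,15)$ |

**Example 4.2.** This example is covered by Theorem 3.3 but not by the conditions of [1]. For $n\ge4$ and any $q\in R^n$, let

$$A=\operatorname{tridiag}(-4,10,4),\qquad \varphi_i(z_i)=4\sin z_i+q_i,\qquad F=\Phi=10I .$$

Then $G$ is skew-symmetric with $\|G\|_2<8$, and $\bar\Psi=4I$. So

$$\tau_r=\tau_e<\sqrt{80}<8.95<10\cos(\pi/8),$$

and the method converges from every initial vector.

For $y=(1,1,-1,-1,1,1,\dots)^{\mathrm T}$, the interior entries of $Gy$ have modulus $8$ and the two end entries have modulus $4$. Choosing the signs of $\Psi$ accordingly gives

$$\tau\ge\sqrt{144-160/n}>10 .$$

In the notation of [1, Theorems 3.1 and 3.2], we thus have $\sigma_1=\sigma_2=\tau/10>1$ and $\delta_1=\delta_2=\rho(|G|+4I)/10\ge\tau/10>1$. Condition (1.2) fails too. So does the requirement $\Phi\ge\operatorname{diag}(A)+\bar\Psi$ of the $H_+$-matrix results in [1].

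## 5. Concluding remarks

For the splitting $A=tI-G$ with $\Phi=\phi I$, the NP-hard supremum $\tau$ can be replaced by $\sec(\pi/8)\approx1.0824$ times the larger of two numerical radii. No smaller factor works at the quasi-optimal parameter. The loss comes from the nonlinearity, since the factor there is $1$ for affine $\varphi$. A free-slope analysis cannot give a factor below $\sqrt2$.

Two questions remain open. We have not found the best constant for each fixed ratio $\phi/t\ne1$. For non-scalar $F$, we do not know whether (1.2) remains sufficient with $\sec(\pi/8)\,\tau_r$ in place of $\tau$.

## Use of AI tools declaration

This paper, including its proofs, was written by an AI system.
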